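\documentclass[12pt,a4paper,oneside,reqno,notitlepage]{amsart}
\usepackage{amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\newcommand{\spn}{\operatorname{span}}

\begin{document}

\title[$NP/CLP$ Equivalence Beyond Half the Spark]
{$NP/CLP$ Equivalence Beyond Half the Spark: A Uniform Sparsity Bound and Sharp Equivalence Constants}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We show that every matrix $A$ admits an explicit constant $p(A)>0$ such that, for all $0<p\leq p(A)$ and all $b$, every $l_p$-minimal solution to $Ax=b$ has at most $k(k+1)/2$ nonzero entries, where $k$ is the minimal $l_0$-norm. This bound is attained. We also estimate the constant $p^*(A,b)$ below which $l_p$-minimal solutions are exactly sparsest. For every matrix of full spark and every $k$, we decide whether this constant stays away from zero as $b$ varies, and otherwise find its exact worst-case asymptotics.
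\end{abstract}
\maketitle

\section{\textbf{Introduction}}

Let $A$ be a real $m\times n$ matrix of rank $m<n$, and let $b\in\mathbb{R}^m$ be nonzero. The sparsest representations of $b$ by the columns of $A$ are the solutions to
\begin{equation}
(P_0)\hspace{15mm}\min_x\|x\|_0\ \ {\rm subject\ to}\ \ Ax=b,
\end{equation}
where $\|x\|_0$ is the number of nonzero entries of $x$. We write $k=s(b)$ for the optimal value. The problem is NP-hard \cite{natarajan}, and it is often replaced by the continuous model
\begin{equation}
(P_p)\hspace{15mm}\min_x\|x\|_p^p=\sum_{i=1}^n|x_i|^p\ \ {\rm subject\ to}\ \ Ax=b,
\end{equation}
with $0<p<1$. Let $p^*(A,b)$ be the largest $q\leq1$ such that, for all $0<p<q$, each solution to $(P_p)$ is a solution to $(P_0)$. Peng, Yue and Li \cite{peng} proved that $p^*(A,b)$ is always positive, a fact they called $NP/CLP$ equivalence. Fung and Mangasarian \cite{fung} had obtained such a result for bounded polyhedra. The proof in \cite{peng} gives
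\begin{equation}\label{old}
p^*(A,b)\geq\min\bigg\{1,\ \frac{\ln(1+1/k)}{\ln(r/r_m)}\bigg\},
\end{equation}
where $r$ bounds the entries of the minimizers from above and $r_m$ bounds their nonzero entries from below. For a fixed matrix, this estimate can come arbitrarily close to zero as $b$ varies. It therefore gives no guarantee for an exponent chosen before $b$ is known.

Exponents independent of $b$ are available when $2k<\sigma$, where the spark $\sigma$ is the least number of linearly dependent columns of $A$ \cite{donoho}. Results of this type are due to Malioutov, \c{C}etin and Willsky \cite{malioutov}, Foucart and Lai \cite{foucart}, Sun \cite{sun}, and Chen and Gu \cite{chen}; see Gribonval and Nielsen \cite{gribonval} for the underlying null space property. The data-dependent condition of Woodworth and Chartrand \cite{woodworth} belongs to the same range of $k$. Wang, Yue and Peng \cite{wang} proposed a closed formula for systems with a unique sparsest solution. Their argument uses uniqueness in the form $2k<\sigma$, and they ask what the constant is without it. Bounds on the support of a minimizer in terms of $k$ are known for the LASSO under restricted isometry assumptions \cite{tadmor}. We know of no such bound for $(P_p)$ that holds for all matrices with $p$ independent of $b$.

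The purpose of this paper is to remove the restriction $2k<\sigma$. Theorem \ref{main} gives a range of $p$, independent of $b$ and valid for every matrix, in which all solutions to $(P_p)$ have at most $k(k+1)/2$ nonzero entries. It also gives an explicit equivalence constant, which contains the theorem of \cite{peng} and improves (\ref{old}) when $k\geq2$ and $r/r_m$ is large. Theorem \ref{sharp} shows that $k(k+1)/2$ is attained already when $\sigma=2k$, and that the range of $p$ is asymptotically optimal. Theorem \ref{rates} shows that the new equivalence constant is sharp for \emph{each} matrix with $k\leq\sigma-2$. More precisely, over the right-hand sides of sparsity at most $k$ and dynamic range at most $t$, the worst value of $p^*(A,b)$ is bounded below if $2k<\sigma$, and as $t\to\infty$ it is asymptotic to
\[
\frac{\ln\ln t}{\ln t}\quad\text{if }2k=\sigma,\qquad\qquad
\frac{1}{\ln t}\ln\Big(1+\frac1{2k-\sigma}\Big)\quad\text{if }2k>\sigma .
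\]
The only exception occurs when $2k=\sigma$ and every sparsest nonzero null vector has constant modulus on its support. In that case the constant is again bounded below.

Section 2 introduces the quantities attached to $A$ and $b$ and collects three elementary lemmas. Section 3 describes the decay of the entries of a solution to $(P_p)$ and then proves the theorems. Section 4 lists what remains open.

Throughout, $a_1,\dots,a_n$ are the columns of $A$, and $[u]=\{1,\dots,u\}$. An index set is called independent if the corresponding columns are linearly independent. The vector $x_S$ agrees with $x$ on $S$ and vanishes elsewhere, and $x_1^*\geq x_2^*\geq\cdots$ are the moduli of the entries of $x$ in decreasing order.

\section{\textbf{Preliminaries: Basic Solutions, Circuits and Flats}}

A solution to $Ax=b$ is \emph{basic} if its support is independent. There are finitely many basic solutions, and they include all solutions to $(P_0)$. The corresponding fact for $(P_p)$ is well known (see, e.g., \cite{ge,woodworth}).

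\begin{lemma}\label{basic}
For $0<p<1$ the problem $(P_p)$ has a solution, and all its solutions are basic.
\end{lemma}
\begin{proof}
The objective is continuous and coercive, so a solution $y$ exists. If a null vector $h\neq0$ of $A$ were supported in the support of $y$, then $t\mapsto\|y+th\|_p^p$ would be strictly concave near $0$, and could not be minimal there.
\end{proof}

\begin{definition}
Let $k=s(b)$. The \emph{dynamic range} $\chi(b)$ is the maximum of $y_1^*/y_{k+1}^*$ over all basic solutions $y$ with $\|y\|_0>k$. If there is no such solution, we put $\chi(b)=1$.
\end{definition}

\begin{definition}
A \emph{circuit} is a minimal dependent index set, so that $\sigma$ is the least size of a circuit. Each circuit is the support of a null vector $h$, unique up to scaling, called its circuit vector. The circuit is \emph{balanced} if all nonzero entries of $h$ have the same modulus. The \emph{circuit imbalance} $\kappa=\kappa(A)\geq1$ is the maximum of $|h_i/h_j|$ over all circuit vectors $h$ and all $i,j$ in the support of $h$.
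\end{definition}

The number $\kappa$ is a standard condition measure in linear programming. For an integer matrix whose minors are at most $\Delta$ in modulus, one has $\kappa\leq\Delta$ \cite[Proposition 3.2]{ekbatani}. The next lemma is a form of \cite[Proposition 3.1]{ekbatani}.

\begin{lemma}\label{prox}
If $Az=Az'$ and the support of $z$ is independent, then $\|z\|_\infty\leq\kappa\|z'\|_1$.
\end{lemma}
\begin{proof}
Extend the support of $z$ to an independent set $B$ of size $m$, and let $A_B$ be the corresponding square submatrix. The entries of $z$ on $B$ are those of $A_B^{-1}Az'$. For $i\in B$, the vector $A_B^{-1}a_i$ is a unit coordinate vector. For $i\notin B$, it becomes a circuit vector when an entry $-1$ is appended in position $i$. Hence all entries of $A_B^{-1}A$ have modulus at most $\kappa$.
\end{proof}

The last quantity measures how much sparsity can be lost by using only the columns in a given subspace.

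\begin{definition}
A \emph{flat} is a subspace of $\mathbb{R}^m$ spanned by a set of columns of $A$. For a flat $F$ and $v\in F$, let $s_F(v)$ be the least number of columns lying in $F$ whose span contains $v$. The \emph{defect} of order $k$ is
\[
g_k=\max\{s_F(v)-s(v):\ F\text{ is a flat},\ \dim F\leq k,\ v\in F\}.
\]
\end{definition}

\begin{lemma}\label{defect}
The defect is nondecreasing in $k$, and
\[
0\leq g_k\leq\max\{0,\min\{2k-\sigma,\ k-2\}\}.
\]
\end{lemma}
\begin{proof}
Only the upper bound needs proof. Suppose that $s(v)<s_F(v)\leq k$. The difference of the two representations of $v$ is a nonzero null vector, so $s(v)+s_F(v)\geq\sigma$, and $s_F(v)-s(v)\leq2k-\sigma$. Also $s(v)\geq2$, since $v\neq0$ and any column parallel to $v$ lies in $F$.
\end{proof}

\section{\textbf{Main Results: Uniform Sparsity and Sharp Equivalence Between $(P_0)$ and $(P_p)$}}

For $1\leq k\leq m$ define
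\begin{equation}\label{pk}
p_k=\frac{\ln(1+1/k)}{\ln\big(2(k+1)\kappa\big)}.
\end{equation}
These numbers depend only on $A$ and $k$, and $\frac12\geq p_1>\dots>p_m>0$. With the abbreviation $\theta=(k+1)\kappa$, the condition $p\leq p_k$ reads
\begin{equation}\label{theta}
(2\theta)^p\leq1+1/k.
\end{equation}

We begin by splitting a solution to $(P_p)$ into blocks. Let $k=s(b)$, and let $F$ be the $k$-dimensional flat spanned by the columns used in some solution to $(P_0)$. Let $y$ solve $(P_p)$, put $N=\|y\|_0$, and number the columns so that $|y_1|\geq\dots\geq|y_N|>0$. By Lemma \ref{basic}, $[N]$ is independent. For $0\leq u\leq N$ set
\[
U_u=\spn\{a_1,\dots,a_u\},\qquad V_u=F\cap U_u .
\]
The dimension of $V_u$ grows by $0$ or $1$ at each step. It grows at $u=N$, because $b\in V_N\setminus V_{N-1}$. Let $u_1<\dots<u_J=N$ be the steps at which it grows, and let $u_0=0$. Then $J\leq k$. We call $\{u_{j-1}+1,\dots,u_j\}$ the $j$-th block, and put
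\[
n_j=u_j-u_{j-1},\qquad d_j=k-j+1,\qquad w_j=|y_{u_j}|^p,\qquad T_j=\sum_{i>u_{j-1}}|y_i|^p .
\]
Grouping variables by magnitude to obtain bounds free of the right-hand side is familiar from the layered method of Vavasis and Ye \cite{vavasis}. Here the groups are determined by the flat $F$, and the following estimate is the key to the paper.

\begin{lemma}\label{key}
If $0<p\leq p_k$, then
\begin{equation}\label{tail}
T_j<(d_j+1)w_j\qquad(1\leq j\leq J).
\end{equation}
Consequently $n_j\leq d_j$ for all $j$, and
\begin{equation}\label{tail1}
\sum_{i\geq u}|y_i|\leq(k+1)|y_u|\qquad(1\leq u\leq N).
\end{equation}
\end{lemma}
\begin{proof}
Suppose that (\ref{tail}) fails, and let $j$ be the first index at which it does. After scaling $b$ and $y$, we may assume that $|y_{u_j}|=1$, so that $T_j\geq d_j+1$.

We first construct a competing solution. The space $V:=V_{u_{j-1}}=V_{u_j-1}$ has dimension $j-1$. Choose a set $S$ of $d_j$ indices such that $F=V\oplus\spn\{a_i:i\in S\}$. Since $F\cap U_{u_j-1}=V$, the sets $S$ and $[u_j-1]$ are disjoint and their union is independent. Since $b\in F$ and $V\subseteq U_{u_{j-1}}$, there is a solution $x$ to $Ax=b$ supported in $[u_{j-1}]\cup S$. Lemma \ref{prox}, applied to $z=x-y_{[u_j-1]}$ and $z'=y-y_{[u_j-1]}$, gives
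\[
\|x-y_{[u_j-1]}\|_\infty\leq\kappa\sum_{i\geq u_j}|y_i|\leq\kappa T_j,
\]
where we used $|y_i|\leq|y_i|^p$ for $i\geq u_j$. Therefore $\|y\|_p^p\leq\|x\|_p^p$ implies $T_j\leq\Psi(T_j)$, with
\[
\Psi(T)=d_j(\kappa T)^p+\sum_{i\leq u_{j-1}}\big[(|y_i|+\kappa T)^p-|y_i|^p\big].
\]
The function $\Psi$ is increasing and concave, and $\Psi(0)=0$. Thus $\Psi(T)/T$ is nonincreasing, and $T_j\geq d_j+1$ yields
\begin{equation}\label{psi}
d_j+1\leq\Psi(d_j+1)\leq\Psi(k+1)=d_j\theta^p+\sum_{i\leq u_{j-1}}\varphi(|y_i|),
\end{equation}
where $\varphi(a)=(a+\theta)^p-a^p$. Note that $\varphi$ is decreasing and $\varphi(a)\leq p\theta a^{p-1}$.

We next show that each block $l<j$ contributes at most $1/k$ to the last sum. Put $\Lambda=1+1/k$ and $R=\Lambda^{1/p}$, so that $R\geq2\theta$ by (\ref{theta}). Each block between $l$ and $j$ contains an entry of modulus at least $1$. By the minimality of $j$,
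\[
(d_l+1)w_l>T_l\geq n_lw_l+(j-1-l)+(d_j+1)=n_lw_l+d_l .
\]
Hence $n_l\leq d_l$ and
\[
w_l>\Big(1-\frac{n_l-1}{d_l}\Big)^{-1}\geq e^{(n_l-1)/k}\geq\Lambda^{n_l-1}.
\]
So all entries in block $l$ have modulus at least $R^{n_l-1}$. If $n_l=1$, the contribution of the block is at most $\varphi(1)\leq R^p-1=1/k$. If $n_l\geq2$, then $k\geq2$, $\Lambda\leq3/2$ and $R\geq6$, and the contribution is at most
\[
n_l\,p\theta\Big(\frac\Lambda R\Big)^{n_l-1}\leq\frac{2p\theta\Lambda}{R}\leq p\Lambda=\frac{\Lambda\ln\Lambda}{\ln R}\leq\frac{3}{2k\ln6}<\frac1k .
\]
Since $\theta^p<1+1/k$, the right side of (\ref{psi}) is less than
\[
d_j\Big(1+\frac1k\Big)+\frac{j-1}k=d_j+1 .
\]
This contradiction proves (\ref{tail}).

The inequality $n_j\leq d_j$ now follows from $n_jw_j\leq T_j$. If $u$ lies in block $j$, then
\[
\sum_{i\geq u}\frac{|y_i|}{|y_u|}\leq\sum_{i\geq u}\frac{|y_i|^p}{|y_u|^p}\leq\frac{T_j}{w_j}<k+1,
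\]
which is (\ref{tail1}).
\end{proof}

We say that $A$ satisfies \emph{condition $(C_k)$} if either $\sigma>2k$, or $\sigma=2k$ and all circuits of size $2k$ are balanced. The main theorem is as follows.

\begin{theorem}\label{main}
Let $k=s(b)$, let $0<p\leq p_k$, and let $y$ be any solution to $(P_p)$.
\begin{enumerate}
\item[(i)] We have $\|y\|_0\leq k(k+1)/2$. In particular, this holds for all $b$ simultaneously when $0<p\leq p(A):=p_m$.
\item[(ii)] If $A$ satisfies $(C_k)$, then $y$ solves $(P_0)$.
\item[(iii)] If $y$ does not solve $(P_0)$, then
\begin{equation}\label{gap}
(g_k+1)\Big(\frac{y_{k+1}^*}{y_1^*}\Big)^p<g_k+\frac p{p_k}.
\end{equation}
\end{enumerate}
Consequently $p^*(A,b)$ is at least the unique root $p\in(0,p_k]$ of
\begin{equation}\label{root}
(g_k+1)\,\chi(b)^{-p}=g_k+\frac p{p_k}.
\end{equation}
\end{theorem}
\begin{proof}
(i) By Lemma \ref{key}, $N=\sum_{j\leq J}n_j\leq\sum_{j\leq k}d_j=k(k+1)/2$.

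(ii) We use the null space argument of \cite{gribonval,malioutov}, with the constants supplied by Lemma \ref{prox}. Let $x$ solve $(P_0)$, let $S$ be its support, and suppose that $h=y-x\neq0$. The optimality of $y$ gives
\begin{equation}\label{nsp}
\sum_{i\notin S}|h_i|^p\leq\sum_{i\in S}\big(|x_i|^p-|y_i|^p\big)\leq\sum_{i\in S}|h_i|^p .
\end{equation}
For this part only, number the columns so that $|h_1|\geq|h_2|\geq\cdots$. Then $h_{2k}\neq0$, and (\ref{nsp}) implies
\[
H_2:=\sum_{i>k}|h_i|^p\leq H_1:=\sum_{i\leq k}|h_i|^p .
\]

Assume that $[2k]$ is independent. Then $h_{2k+1}\neq0$, and we scale so that $|h_{2k+1}|=1$. We have $H_2\geq k+1$, and Lemma \ref{prox} gives $|h_1|\leq\kappa\sum_{i>2k}|h_i|\leq\kappa H_2$. Hence $H_2\leq k(\kappa H_2)^p$, so $(k+1)^{1-p}\leq k\kappa^p$. This says $k+1\leq k\theta^p$, contrary to (\ref{theta}).

By $(C_k)$, the set $[2k]$ is therefore a balanced circuit. Scale so that $|h_{2k}|=1$, and let $\tilde h$ be its circuit vector with $\tilde h_{2k}=h_{2k}$. The vector $h_{[2k]}-\tilde h$ is supported in the independent set $[2k-1]$, so Lemma \ref{prox} gives $|h_1|\leq1+\kappa\sum_{i>2k}|h_i|$. The function $\psi(t)=(1+\kappa t)^p-1$ is concave and vanishes at $0$, hence is subadditive. Moreover, $\psi(t)\leq(t+\kappa t)^p-t^p=\psi(1)t^p$ for $0\leq t\leq1$. With $\rho=\sum_{i>2k}|h_i|^p$ we obtain
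\[
k+\rho\leq H_2\leq H_1\leq k+k\psi(1)\rho .
\]
As $k\psi(1)<1$ by (\ref{theta}), it follows that $\rho=0$. Thus $h$ has exactly $2k$ nonzero entries, all of modulus $1$. Now (\ref{nsp}) forces exactly $k$ of them to lie in $S$, and forces $|x_i|^p=|y_i|^p+|h_i|^p$ for all $i\in S$. Since $h_i\neq0$ on $S$ and $p<1$, this gives $y_S=0$. Hence $\|y\|_0=k$.

(iii) We return to the numbering of Lemma \ref{key}. Here $N\geq k+1$, and $g:=g_k<k$ by Lemma \ref{defect}. We claim that there are flats
\[
F=F_{k-g}\supseteq F_{k-g-1}\supseteq\dots\supseteq F_0,\qquad V_u\subseteq F_u,\quad\dim F_u\leq u+g .
\]
Suppose that $F_{u+1}$ has been chosen. Each $v\in V_u$ lies in $F_{u+1}$ and has $s(v)\leq u$. By the definition of $g$, it lies in a flat of dimension at most $u+g$ contained in $F_{u+1}$. There are finitely many such flats, and a real vector space is not a finite union of proper subspaces. So one of them contains $V_u$, and we take it as $F_u$.

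Choose columns $a'_1,\dots,a'_k$ forming a basis of $F$ such that each $F_u$ is spanned by an initial segment, and write $b=\sum_i\xi_ia'_i$. Fix $i$ and put $u=\max\{0,i-g-1\}$. Then $V_u\subseteq\spn\{a'_l:l<i\}$. It follows that $a'_i$ is not in the flat
\[
G=U_u+\spn\{a'_l:l\neq i\},
\]
since otherwise $V_u$ would contain a vector of the form $a'_i-\sum_{l\neq i}\lambda_la'_l$. Thus $a'_i$, together with a basis of $G$ made of columns, is independent. The vector $\sum_{l>u}y_la_l$ lies in $\xi_ia'_i+G$, so Lemma \ref{prox} and (\ref{tail1}) give
\[
|\xi_i|\leq\kappa\sum_{l>u}|y_l|\leq\theta|y_{u+1}| .
\]
Comparing $y$ with the solution whose nonzero entries are the $\xi_i$, we find
\[
\sum_{i\leq k+1}|y_i|^p\leq\theta^pQ,\qquad Q:=g|y_1|^p+\sum_{i\leq k-g}|y_i|^p\leq k|y_1|^p .
\]
Write $\theta^pQ=Q+(\theta^p-1)Q$ and cancel the first $k-g$ terms. This leaves
\[
(g+1)|y_{k+1}|^p\leq\big(g+k(\theta^p-1)\big)|y_1|^p .
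\]
The convex function $p\mapsto k((2\theta)^p-1)$ equals $0$ at $0$ and $1$ at $p_k$. Hence $k(\theta^p-1)<p/p_k$, and (\ref{gap}) follows.

Finally, the left side of (\ref{root}) minus the right side is strictly decreasing in $p$, equals $1$ at $0$, and is nonpositive at $p_k$. So the root exists and is unique. For $p$ not exceeding it, (\ref{gap}) is impossible by Lemma \ref{basic} and the definition of $\chi(b)$.
\end{proof}

\begin{remark}\label{explicit}
The quotient $(g+a)/(g+1)$ is nondecreasing in $g\geq0$ and in $a\in[0,1]$. Hence the bound (\ref{root}) remains valid if any of $k$, $\kappa$, $g_k$, $\chi(b)$ is replaced by an upper bound. For $g\geq\max\{g_k,1\}$ and $t\geq\chi(b)$, the inequality $1+x\leq e^x$ gives
\begin{equation}\label{new}
p^*(A,b)\geq\frac{\ln(1+1/g)}{\ln t+1/(gp_k)} .
\end{equation}
If $g_k=0$ and $t>1$, one gets $p^*(A,b)\geq W(p_k\ln t)/\ln t$, where $W$ is the Lambert function. By (\ref{gap}), it is enough that $t$ bound $y_1^*/y_{k+1}^*$ for the $l_p$-minimizers that are not sparsest, so $t=r/r_m$ is allowed. Thus the number $k$ in the numerator of (\ref{old}) is replaced by the defect, at the price of an additive constant in the denominator. For moderate $r/r_m$, the estimate (\ref{old}) may still be the larger one. For integer $A$ and $b$, with the minors of $A$ bounded by $\Delta$, Cramer's rule allows $t=\Delta\|b\|_1$.
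\end{remark}

When $\sigma>2k$, the solutions in Theorem \ref{main} have $k$ nonzero entries. The next theorem shows that the worst case jumps to $k(k+1)/2$ as soon as $\sigma=2k$. It also shows that, for fixed $k$, the threshold $p_k$ is optimal up to a factor $1+o(1)$ as $\kappa\to\infty$.

\begin{theorem}\label{sharp}
Let $k\geq2$.
\begin{enumerate}
\item[(i)] There is a matrix $A$ with $k(k+1)/2$ rows and spark $2k$ with the following property. For every $p\in(0,1)$ there is a vector $b$ such that $(P_0)$ and $(P_p)$ have unique solutions, with $k$ and $k(k+1)/2$ nonzero entries respectively.
\item[(ii)] Let $\delta>0$. For all sufficiently large $K$ there are $A$ and $b$, with $\kappa(A)\leq K$ and $s(b)=k$, such that for $p=(1+\delta)\ln(1+1/k)/\ln K$ the unique solution to $(P_p)$ has $k(k+1)/2+1$ nonzero entries.
\end{enumerate}
\end{theorem}
\begin{proof}
Put $n_0=k$ and $n_j=k-j+1$ for $1\leq j\leq k$, except that $n_1=k+1$ in case (ii). Let $m=n_1+\dots+n_k$. Choose disjoint sets $X_0,\dots,X_k\subset\mathbb{R}$ with $|X_j|=n_j$, whose union is algebraically independent over $\mathbb{Q}$. Let $\Pi$ be the space of real polynomials of degree less than $k$. Let $C$ be the $m\times k$ matrix that maps the values of $q\in\Pi$ on $X_0$ to the values $q^{(j-1)}(t)$, for $t\in X_j$ and $1\leq j\leq k$. For $\eta,\varepsilon\in(0,1)$ define
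\[
A=[\,I_m\ \ \eta C\,],\qquad f(t)=\sum_{j=1}^k\frac{(\varepsilon t)^{j-1}}{(j-1)!},\qquad b=\big(\eta f^{(j-1)}(t)\big)_{1\leq j\leq k,\ t\in X_j}.
\]
The solutions to $Ax=b$ are the vectors $x(q)$, $q\in\Pi$, with entries
\[
\eta\,(f-q)^{(j-1)}(t)\quad(t\in X_j,\ j\geq1),\qquad\qquad q(t)\quad(t\in X_0).
\]
Since $f^{(j-1)}(t)=\varepsilon^{j-1}(1+O(\varepsilon))$, we have $\|x(0)\|_0=m$ and $\|x(f)\|_0=k$ for small $\varepsilon$.

We first compute the spark. The nonzero null vectors are the multiples of $x(\zeta)-x(0)$, with $\zeta\in\Pi$ monic, say of degree $l-1$. A zero entry at a node $t\in X_0\cup\dots\cup X_l$ makes $t$ algebraic over the field generated by the coefficients of $\zeta$. That field has transcendence degree at most $l-1$, so there are at most $l-1$ such nodes. The number of nonzero entries is therefore at least $n_0+\dots+n_l-(l-1)\geq k+n_1$, and it equals $k+n_1$ for $\zeta=1$. Thus $\sigma=k+n_1\geq2k$. Any solution other than $x(f)$ with at most $k$ nonzero entries would then vanish on $X_0$, and so be $x(0)$, which is impossible as $m>k$. Hence $x(f)$ is the unique solution to $(P_0)$.

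It remains to show that $x(0)$ is the unique solution to $(P_p)$. By Lemma \ref{basic} it suffices to compare it with the other basic solutions. If $x(q)$ is basic, then $q$ is determined by the vanishing of some $k$ entries of $x(q)$. So $q=Lf$, where $L$ belongs to a finite family of linear maps of $\Pi$ that does not depend on $\eta$ or $\varepsilon$. For each $L\neq0$ in this family there are $j\in[k]$ and $\zeta\in\Pi\setminus\{0\}$ with $Lf=\varepsilon^{j-1}\zeta+O(\varepsilon^j)$.

For $1\leq i<j$, passing from $x(0)$ to $x(Lf)$ changes the $p$-th powers of the entries on $X_i$ by $O(\varepsilon^{(i-1)p+j-i})=o(\varepsilon^{(j-1)p})$. Therefore, for fixed $p$ and $\eta$, the quotient
$\varepsilon^{-(j-1)p}\big(\|x(Lf)\|_p^p-\|x(0)\|_p^p\big)$ tends, as $\varepsilon\to0$, to
\begin{equation}\label{D}
\begin{split}
D={}&\sum_{t\in X_0}|\zeta(t)|^p+\eta^p\sum_{i>j}\sum_{t\in X_i}|\zeta^{(i-1)}(t)|^p\\
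&+\eta^p\sum_{t\in X_j}|1-\zeta^{(j-1)}(t)|^p-n_j\eta^p .
\end{split}
\end{equation}
We only have to show that $D>0$ for each $L\neq0$, and then take $\varepsilon$ small. Let $c\in(0,1)$ be a lower bound for all the nonzero moduli that occur in (\ref{D}), for all $L$. It does not depend on $\eta$ or $p$. Assume from now on that $\eta<c^k$.

Let $\deg\zeta=l-1$. At least $k-l+1\geq1$ terms over $X_0$ are nonzero. For $j<i\leq l$, the nonzero polynomial $\zeta^{(i-1)}$ has degree less than $n_i$, so at least one term over $X_i$ is nonzero. The first line of (\ref{D}) thus contains $d=k-j+1$ terms that are at least $(c\eta)^p$, one of which is at least $c^p$. By the arithmetic-geometric mean inequality, their sum is at least
\[
d\,(c^d\eta^{d-1})^{p/d}>d\,\eta^p .
\]
Hence $D>0$ for all $p\in(0,1)$ whenever $n_j=d$. This proves (i), and settles $j\geq2$ in case (ii).

In case (ii) take $\eta=\kappa([\,I_m\ \ C\,])/K$, with $K$ large. Scaling some columns by $\eta$ multiplies the circuit imbalance by at most $1/\eta$, so $\kappa(A)\leq K$. As $K\to\infty$, we have $c^p\to1$ and $\eta^p\to(1+1/k)^{-1-\delta}$. Let $j=1$. If $l=1$, then $D\geq kc^p-(k+1)\eta^p$. If $l\geq2$, then $1-\zeta$ is nonzero at two or more of the $k+1$ points of $X_1$, so $D\geq\eta^p\big((k+2)c^p-(k+1)\big)$. Both bounds are positive for large $K$.
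\end{proof}

\begin{remark}
Since also $\|y\|_0\leq m$, Theorem \ref{main}(i) gives $\|y\|_0/s(b)\leq(1+\sqrt{1+8m})/4$ for all $b$ and all $p\leq p(A)$. Equality holds in Theorem \ref{sharp}(i).
\end{remark}

We now fix the matrix and ask how small the equivalence constant can be. Put
\[
E_k(t)=\inf\{p^*(A,b):\ 1\leq s(b)\leq k,\ \chi(b)\leq t\}.
\]

\begin{theorem}\label{rates}
Fix $A$ and $1\leq k\leq m$, and let $t\to\infty$.
\begin{enumerate}
\item[(i)] If $(C_k)$ holds, then $E_k(t)\geq p_k$.
\item[(ii)] If $\sigma=2k\geq4$ and $(C_k)$ fails, then $E_k(t)\sim\ln\ln t/\ln t$.
\item[(iii)] If $\sigma/2<k\leq\sigma-2$, then
\[
E_k(t)\sim\frac1{\ln t}\ln\Big(1+\frac1{2k-\sigma}\Big).
\]
\item[(iv)] In general, $E_k(t)\geq(1-o(1))\ln\ln t/\ln t$ if $g_k=0$, while for $g_k\geq1$,
\[
\ln(1+1/g_k)-o(1)\leq E_k(t)\ln t\leq\ln(k/g_k)+o(1).
\]
\end{enumerate}
\end{theorem}
\begin{proof}
Part (i) follows from Theorem \ref{main}(ii), since $(C_k)$ implies $(C_{k'})$ and $p_{k'}\geq p_k$ for $k'\leq k$.

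By Theorem \ref{main} and Remark \ref{explicit}, $E_k(t)\geq p$ whenever $p\leq p_k$ and $(g+1)t^{-p}\geq g+p/p_k$ for some $g\geq g_k$. If $g\geq1$, this holds for large $t$ with $p=\gamma/\ln t$ and any fixed $0<\gamma<\ln(1+1/g)$. If $g=0$, it holds for large $t$ with $p=\gamma\ln\ln t/\ln t$ and any fixed $0<\gamma<1$. Together with Lemma \ref{defect}, this gives all the lower bounds.

The upper bounds share one construction. Given a vector $v\neq0$ and a nonzero flat $G$, choose $w\in G$ outside every flat that does not contain $G$, and let $b=v+\varepsilon w$. A flat not containing $G$ contains $b$ for at most one value of $\varepsilon$. Hence, for all small $\varepsilon>0$,
\begin{equation}\label{generic}
\text{every flat containing $b$ contains both $G$ and $v$.}
\end{equation}
The entries of the basic solutions are values of finitely many affine functions of $\varepsilon$. So their nonzero moduli lie between a positive multiple of $\varepsilon$ and a constant, and $\chi(b)\leq C_0/\varepsilon$ for some $C_0$. We take $\varepsilon=C_0/t$. If $s(b)\leq k$ and some solution has smaller $l_p$-norm than all sparsest solutions, then $E_k(t)\leq p^*(A,b)\leq p$. Below, $c$ and $C$ are positive constants independent of $t$ and $p$.

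For (ii) and (iii), put $g=2k-\sigma$, so that $0\leq g\leq k-2$. Let $h$ be a circuit vector with $\sigma$ nonzero entries, whose circuit is not balanced in case (ii). Split its support into a set $S$ carrying the $k$ largest moduli and a set $T$ of size $k-g$. Fix $S'\subseteq S$ with $|S'|=g+1$, and take
\[
v=Ah_S=-Ah_T,\qquad G=\spn\{a_i:i\in S'\}.
\]
Write $w=Ax^w$ with $x^w$ supported in $S'$. When $g=0$ we may, and do, take $x^w=h_{S'}$. Both $h_S+\varepsilon x^w$ and $y=-h_T+\varepsilon x^w$ solve $Ax=b$. In particular $s(b)\leq k$.

Let $x$ be a sparsest solution, with support $Z$. Any $k+1$ columns are independent, so (\ref{generic}) shows that $S'\subseteq Z$. It also shows that $v=Az$ for a unique $z$ supported in $Z$, and then $x=z+\varepsilon x^w$. As $|Z\setminus S'|\leq k-g-1<|T|$, the null vector $z+h_T$ is nonzero. Therefore $\|z\|_0\geq\sigma-|T|=k$.

In case (iii), there are finitely many possible $z$, so all sparsest solutions satisfy $\|x\|_p^p\geq kc^p$. On the other hand, $\|y\|_p^p\leq C^p\big(k-g+(g+1)\varepsilon^p\big)$. For $p=\gamma/\ln t$ these two bounds tend to $k$ and $k-g+(g+1)e^{-\gamma}$. The second limit is smaller when $\gamma>\ln(1+1/g)$, which proves (iii).

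In case (ii), the null vector $z-h_S$ is supported in $Z\cup S$, which has at most $2k-1$ elements. So $z=h_S$ and $x=h_S+\varepsilon h_{S'}$. Hence
\[
\|x\|_p^p-\|y\|_p^p\geq\|h_S\|_p^p-\|h_T\|_p^p-(C\varepsilon)^p=\beta p+O(p^2)-(C\varepsilon)^p,
\]
where $\beta=\sum_{i\in S}\ln|h_i|-\sum_{i\in T}\ln|h_i|$ is positive because the circuit is not balanced. For $p=\ln\ln t/\ln t$ we have $(C\varepsilon)^p\sim1/\ln t=o(p)$. The difference is thus positive for large $t$, which proves (ii).

For (iv), let $g=g_k\geq1$ be attained by $F$ and $v$. Let $G\subseteq F$ be a flat of dimension $d=s_F(v)\leq k$ containing $v$. By (\ref{generic}), $s(b)=d$ and the columns used by any sparsest solution $x$ form a basis of $G$. All coordinates of $v$ in such a basis are nonzero, since $s_F(v)=d$. So $\|x\|_p^p\geq dc^p$. As $s(v)=d-g$ and $s(w)\leq d$, there is also a solution $y$ with $\|y\|_p^p\leq C^p(d-g+d\varepsilon^p)$. For $p=\gamma/\ln t$ with $\gamma>\ln(k/g)$, this is less than $dc^p$ when $t$ is large.
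\end{proof}

\begin{remark}
If $A$ has full spark $\sigma=m+1$, as almost every matrix does, then (i)--(iii) cover all $k<m$. The remaining vectors, with $s(b)=m$, have $p^*(A,b)=1$ by Lemma \ref{basic}. More generally, let $\sigma\geq5$ and let $k$ be arbitrary. Then \emph{one positive equivalence constant serves all $b$ with $s(b)\leq k$ if and only if $(C_k)$ holds}. For $k\leq\sigma-2$ this is (i)--(iii). For larger $k$, the condition fails and $E_k(t)\leq E_{\sigma-2}(t)\to0$.
\end{remark}

The following example displays the borderline case $\sigma=2k$. It also shows that uniqueness of the sparsest solution for the given $b$ does not yield a constant depending on $A$ alone.

\begin{example}
For $0<\varepsilon<1$ let
\[
A=\begin{pmatrix}1&0&0&1/2\\0&1&0&1/2\\0&0&1&-1\end{pmatrix},\qquad b=(1,1,\varepsilon)^T .
\]
The solutions are $(1-\lambda,1-\lambda,\varepsilon+2\lambda,2\lambda)^T$ with $\lambda\in\mathbb{R}$. So $\sigma=4$, and the only circuit is not balanced. The basic solutions are
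\[
(0,0,2+\varepsilon,2)^T,\qquad(1,1,\varepsilon,0)^T,\qquad(1+\varepsilon/2,1+\varepsilon/2,0,-\varepsilon)^T .
\]
The first is the unique sparsest solution, and $\chi(b)=1/\varepsilon+1/2$. The second always has smaller $l_p$-norm than the third. Hence $p^*(A,b)$ is the root of $2^p+(2+\varepsilon)^p=2+\varepsilon^p$. As $\varepsilon\to0$, this root is asymptotic to $\ln\ln(1/\varepsilon)/\ln(1/\varepsilon)$, and so is the lower bound (\ref{root}). The estimate (\ref{old}) is only $O(1/\ln(1/\varepsilon))$.
\end{example}

\section{\textbf{Conclusions}}

The equivalence theorem of \cite{peng} lets the exponent depend on the right-hand side. We have determined what remains true when the exponent is chosen from the matrix alone: the solutions to $(P_p)$ have at most $k(k+1)/2$ nonzero entries, and no smaller function of $k$ is valid for all matrices. For matrices of spark at least five, exact equivalence is uniform in $b$ precisely under condition $(C_k)$. When it is not uniform and $k\leq\sigma-2$, the worst-case equivalence constant is now known to leading order, and that order depends only on $2k-\sigma$.

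Three questions are not settled here. For $k>\sigma-2$ and $g_k\geq1$, Theorem \ref{rates} gives the order of $E_k(t)$ but not its leading coefficient. For $k>\sigma-2$ and $g_k=0$, which can occur only when $\sigma\leq4$, we have no general criterion for uniform equivalence. Finally, we do not know whether the factor $2(k+1)$ in (\ref{pk}) can be replaced by an absolute constant.

\end{document}
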